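# Loss Functions for Multi-Product Pricing: How Far Valuations Improve on Reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biggs, Gao and Sun (2021) derive unbiased loss functions for pricing one product from a model of latent valuations, and find that the best of them is the doubly robust estimator. We determine how much more the valuation model can deliver with $k$ substitute products and an arbitrary valuation distribution. For a policy that charges one randomized price for all products, we obtain the minimax error on an evenly spaced price ladder, at every ladder size and sample size. On a fine ladder, the best weighting of observed revenues needs $\epsilon^{-(k+1)}$ samples for accuracy $\epsilon$. An explicit new loss function needs $\epsilon^{-2}$ for two products, $\epsilon^{-2}\log(1/\epsilon)$ for three, and $\epsilon^{-(k-1)}$ for more, and these orders are optimal. For continuous prices we also bound the gain for every policy. Up to a logarithmic factor in the error, no estimator saves more than a factor $\epsilon^{-2}$ in samples over weighting, or achieves less than the square of the best weighted error. Both limits are attained for every $k\ge2$. With one product the gain is at most a constant.

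## 1 Introduction

Before deploying a pricing policy, a seller would like to estimate its revenue from past sales. The usual approach treats the price as an action and the revenue as a reward, and reweights the logged rewards. Inverse propensity scoring (IPS) and the doubly robust (DR) estimator are the main examples. Neither uses the fact that a purchase comes from comparing a price with a valuation.

Biggs, Gao and Sun (2021), henceforth BGS, build their estimators on this fact. They view the purchase as a corrupted label of the valuation, and obtain an unbiased loss from each left inverse of the corruption matrix. They then prove that the minimum variance loss in this class is DR. Their robust losses are DR with other plug-in demand curves. For one product, then, the valuation model leads back to estimators that do not need it. BGS leave multiple products and continuous prices for future work.

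We show that with several products the valuation model improves the rate of convergence, and we find the largest possible improvement. Our contributions are as follows.

* **An example with sharp rates.** Suppose $k$ variants were priced separately on a ladder of $m$ prices, and the seller wants to evaluate one randomized price for all of them. Theorems 1, 3 and 4 give matching upper and lower bounds for three classes of estimators. For $C/m\le\epsilon\le c$, the sample sizes needed for root mean squared error $\epsilon$ have the following orders.

| Estimators | $k=2$ | $k=3$ | $k\ge4$ |
|---|---|---|---|
| Unbiased, including DR | $m\epsilon^{-2}$ | $m^2\epsilon^{-2}$ | $m^{k-1}\epsilon^{-2}$ |
| Any weighting of revenues | $\epsilon^{-3}$ | $\epsilon^{-4}$ | $\epsilon^{-(k+1)}$ |
| All, attained by our flow loss | $\epsilon^{-2}$ | $\epsilon^{-2}\log(1/\epsilon)$ | $\epsilon^{-(k-1)}$ |

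* **A limit for every policy.** With continuous prices, suppose some estimator has error $\epsilon$ from $n$ samples. Then a weighted estimator has error $O(\sqrt\epsilon\log n)$ from $n$ samples, and $O(\epsilon\log n)$ from $n/\epsilon^2$ samples (Theorem 5). Up to the logarithm, this is sharp for every $k\ge2$ (Theorem 6).

* **All unbiased losses.** On a ladder, DR remains the minimum variance unbiased loss for any number of products (Theorem 1). With continuous prices, the left-inverse condition of BGS becomes a divergence equation. It has a square-integrable solution exactly when root-$n$ evaluation is possible (Theorem 2). Its solutions can have smaller variance than DR by an unbounded factor (Theorem 6).

## 2 Related Literature

The closest work is BGS, which adapts loss correction for corrupted labels (Natarajan et al. 2013, van Rooyen and Williamson 2018). DR estimation is due to Robins et al. (1994) and was brought to policy evaluation by Dudík et al. (2011). Wang et al. (2017) show that IPS is minimax optimal up to constants in unstructured contextual bandits. Weights can be smoothed (Kallus and Zhou 2018) or optimized against a function class (Kallus 2018). Elmachtoub et al. (2023) develop optimized weights for pricing one product. Our lower bounds for weighted estimators cover every choice of weights made from the logged prices. Swaminathan et al. (2017) and Demirer et al. (2019) improve on IPS by assuming that rewards are linear in known features of the action. We assume no functional form for the valuation distribution.

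That demand is the negative gradient of consumer surplus, and that the valuation density is a mixed derivative of surplus, are classical facts (McFadden 1981). Bhattacharya (2018) and Bian et al. (2026) use observed demand to measure welfare. We use surplus as an intermediate quantity for estimating revenue. Chen and Gao (2025) show that the integral of an unrestricted $s$-smooth regression function over a submanifold of codimension $d$ has minimax rate $n^{-s/(2s+d)}$. Our weighted rate agrees with this formula at $s=1$, $d=k-1$. The gradient structure gives faster rates, including root-$n$ estimation on a line in the plane.

Several tools are borrowed. Our loss uses the formula of Bogovskiĭ (1979) for solving a divergence equation, a continuous analogue of the random path method for electrical networks (Lyons and Peres 2016). That a proportional discount stabilizes revenue under price perturbations is an idea attributed to Nisan (see Chawla et al. 2007). The lower bounds use two-point arguments (Tsybakov 2009). Passing from a modulus of continuity to a linear estimator follows Donoho and Liu (1991).

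## 3 Problem Formulation

### 3.1 Customers, Data, and Assumptions

There are $k$ products and a no-purchase option, indexed by $0$. For every vector $y\in\mathbb R^k$ we set $y_0=0$. A customer with valuation $v\in\mathbb R^k$ who faces prices $p$ has surplus and choice
$$u_v(p)=\max_{0\le i\le k}(v_i-p_i),\qquad Y(p,v)=\arg\max_{0\le i\le k}(v_i-p_i).$$
Ties go to the largest index. The valuation $V$ has an arbitrary unknown law $F$. Allowing negative valuations is harmless, since replacing them by zero changes no choice at positive prices. Write
$$q_i^F(p)=\mathbb P(Y(p,V)=i),\qquad q^F=(q^F_1,\dots,q^F_k),\qquad \mu_F(p)=p\cdot q^F(p).$$

Let $Q=(0,1]^k$. Prices lie on the ladder $\{1/m,\dots,1\}^k$ with $m\ge4$, or anywhere in $Q$, which we denote by $m=\infty$. Let $\lambda$ be the uniform probability measure on the price set and $\|\cdot\|$ the $L^2(\lambda)$ norm. For a price vector, $\lceil p\rceil$ rounds each coordinate up to the ladder. It is the identity when $m=\infty$.

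We observe $n\ge2$ independent copies of $(P,Y)$, where $Y=Y(P,V)$. The observed revenue is $R=P_Y$.

**Assumption 1 (Ignorability).** $P$ is independent of $V$.

**Assumption 2 (Overlap).** $P$ has a known density $\pi_0$ with respect to $\lambda$, and $1/\kappa\le\pi_0\le\kappa$.

A target policy is a probability measure $\pi$ on the price set, supported in $K=[1/8,7/8]^k$. Its revenue is $\theta(F)=\int\mu_F\,d\pi$.

Constants $c,C>0$, and those implicit in $\asymp$, depend only on $k$, $\kappa$ and the density $\rho$ introduced in Section 5. We omit customer features and return to them after Theorem 3.

### 3.2 Loss Functions and Classes of Estimators

A *loss function* is a function $\ell(p,i)$ with $\|\ell(\cdot,i)\|<\infty$ for each $i$. Its sample average estimates $\theta(F)$; we drop the customary minus sign. When $\pi\ll\lambda$, the IPS and DR losses are
$$\ell_{\rm IPS}=\frac{(d\pi/d\lambda)(P)}{\pi_0(P)}R,\qquad \ell_{\rm DR}=\int\hat\mu\,d\pi+\frac{(d\pi/d\lambda)(P)}{\pi_0(P)}\big(R-\hat\mu(P)\big).$$

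**Definition 1.** An estimator is *weighted* if it has the form $a_0+\sum_{j=1}^na_jR^{(j)}$, where the coefficients are arbitrary functions of all $n$ logged price vectors.

This class contains IPS with clipped, normalized, smoothed or balanced weights. It also contains their DR versions when $\hat\mu$ is fixed or is a linear smoother of the revenues. DR with exact weights and any cross-fitted $\hat\mu$ is unbiased, and so falls under our bounds for unbiased estimators.

The minimax error of a policy is
$$\mathcal E_n=\inf_{\hat\theta}\sup_F\big(\mathbb E_F(\hat\theta-\theta(F))^2\big)^{1/2}.$$
We write $\mathcal E_n^W$, $\mathcal E_n^U$ and $\mathcal E_n^B$ when the infimum is restricted, respectively, to weighted estimators, to estimators unbiased for all $F$, and to estimators that see only the prices and the binary outcomes $\mathbf 1\{Y\ne0\}$.

### 3.3 Connection between Surplus and Observed Choices

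Choices reveal the slope of surplus along any line. After integration, this remains approximately true when prices are perturbed.

**Lemma 1.** Fix $v,x,y\in\mathbb R^k$.

(i) The function $s\mapsto u_v(x+sy)$ is Lipschitz, with derivative $-y_{Y(x+sy,v)}$ at all but finitely many $s$.

(ii) If $e(s)$ is measurable and $|e(s)|_\infty\le\gamma$, then
$$\int_{\mathbb R}\big|y_{Y(x+sy+e(s),v)}-y_{Y(x+sy,v)}\big|\,ds\le2k(k+1)\gamma .$$

*Proof.* The function in (i) is a maximum of $k+1$ affine functions. Away from its kinks, all maximizers have the same slope.

For (ii), suppose the two choices are $i$ and $j$ with $y_i\ne y_j$. Their utilities at $x+sy$ then differ by at most $2\gamma$. This confines $s$ to an interval of length $4\gamma/|y_i-y_j|$. Each unordered pair therefore contributes at most $4\gamma$. ∎

In the other direction, every smooth compactly supported function is a multiple of a difference of two expected surplus functions, up to an additive constant. This gives all our lower bounds. For $\phi\in C_c^\infty(\mathbb R^k)$, define
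$$D\phi=p\cdot\nabla\phi,\qquad \partial_0=\partial_1+\dots+\partial_k,\qquad \|\phi\|_*=\int_{\mathbb R^k}|\partial_0\partial_1\cdots\partial_k\phi|\,dp .$$
Up to sign, $\nabla\phi$ is the change in demand and $D\phi$ is the change in revenue. The norm $\|\phi\|_*$ measures how much valuation mass must move.

**Lemma 2.** Let $\phi\in C_c^\infty(\mathbb R^k)$ and $\Delta=|\int D\phi\,d\pi|$. Then:

(i) $\Delta\le C\mathcal E_n(\|\phi\|_*+\sqrt n\|\nabla\phi\|)$.

(ii) $\Delta\le C\mathcal E^B_n(\|\phi\|_*+\sqrt n\|\partial_0\phi\|)$.

(iii) $\Delta\le C\mathcal E^W_n(\|\phi\|_*+\sqrt n\|D\phi\|)$, if $\phi$ is supported in $\{p_1\ge1/16\}$.

(iv) $\Delta\le C\mathcal E^U_n\sqrt n\|\nabla\phi\|$, if $\mathcal E_n^U<\infty$.

The proof is in Appendix A. Parts (i) and (iii) show where a gap can arise. A general estimator sees the whole gradient of $\phi$, while a weighted estimator sees only its radial component.

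## 4 Unbiased Estimators

Every loss can be written uniquely as
$$\ell(p,i)=\frac{w_i(p)}{\pi_0(p)}+\ell(p,0),$$
where $w$ is a square-integrable $\mathbb R^k$-valued field and $w_0=0$. The next condition plays the role of the left-inverse condition in BGS.

**Lemma 3.** A loss is unbiased for every $F$ if and only if $\mathbb E\,\ell(P,0)=0$ and
$$\int w\cdot\nabla\phi\,d\lambda=\int p\cdot\nabla\phi\,d\pi\qquad\text{for all }\phi\in C_c^\infty(\mathbb R^k).\tag{1}$$

Equation (1) says that $w\lambda$ and $p\pi$ have the same divergence. On a ladder it has only one solution.

**Theorem 1 (Price ladders).** Let $m<\infty$ and $S=\sum_p\pi(\{p\})^2$.

(i) The unbiased losses are exactly IPS plus a mean-zero function of the price. DR with $\hat\mu=\mu_F$ has the least variance among them.

(ii) $\mathcal E_n^U\asymp\sqrt{m^kS/n}$.

(iii) $\mathcal E_n\ge c\min\{S,\sqrt{m^kS/n}\}$.

So the equivalence found by BGS holds on ladders for every $k$. Once $n\ge m^k/S$, even biased estimators can improve on IPS by only a constant in worst-case error. For a deterministic policy $S=1$, and $\mathcal E_n\asymp\min\{1,\sqrt{m^k/n}\}$ at every sample size.

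With continuous prices and $k\ge2$, one can add divergence-free fields to $w$. Equation (1) may then be solvable even when $\pi$ has no density.

**Theorem 2 (Continuous prices).** For $m=\infty$, the following are equivalent:

(a) $\mathcal E_n=O(n^{-1/2})$.

(b) Equation (1) has a square-integrable solution.

(c) An unbiased loss exists.

Appendix B proves these three results. We next construct explicit approximate solutions of (1).

## 5 Flow Estimator

Fix a probability density $\rho$ that is Lipschitz on $\mathbb R$ and supported in $[1/4,1/2]$. Put $\eta(t)=(t\rho(t))'$. Then $\eta$ is bounded and $\int\eta=0$.

**Definition 2.** A *scaled policy* offers $\lceil Tb\rceil$, where $b\in[1/2,1]^k$ is a vector of list prices and $T\sim\rho$. The *common-price policy* is the case $b=(1,\dots,1)$.

A scaled policy applies one random percentage discount to the whole product line. Its revenue is a contrast of surpluses.

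**Lemma 4.** If $p(t)$ is measurable and $|p(t)-tb|_\infty\le\gamma$, then for every $v$,
$$\Big|\int\rho(t)\,p(t)_{Y(p(t),v)}\,dt-\int\eta(t)\,u_v(tb)\,dt\Big|\le C\gamma .$$

*Proof.* By Lemma 1(ii), the first integral is within $C\gamma$ of $\int t\rho(t)b_{Y(tb,v)}\,dt$. By Lemma 1(i), this equals $-\int t\rho(t)\frac d{dt}u_v(tb)\,dt$. Integrate by parts. ∎

IPS measures this contrast along the target line, where data are scarce. But a surplus difference can be measured along any path. We join each point of the line to a uniformly random point of $Q$ and average over the resulting segments.

**Definition 3 (Flow loss).** Let $b\in[1/2,1]^k$, let $x(t)=a+tb$ lie in $K$ for $t\in[1/4,1/2]$, and let $h\in[0,1]$. For $p\in Q$, set
$$\sigma_t(p)=\max_{1\le i\le k}\max\Big\{\frac{p_i-x_i(t)}{1-x_i(t)},\frac{x_i(t)-p_i}{x_i(t)}\Big\},$$
$$w^h(p)=\frac1k\int\eta(t)\,\big(p-x(t)\big)\big(\max\{h,\sigma_t(p)\}^{-k}-1\big)\,dt.\tag{2}$$
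On a ladder, let $\bar w^h(p)$ be the average of $w^h$ over the cell that rounds to $p$. For $m=\infty$, let $\bar w^h=w^h$. The flow loss is
$$\ell_h(P,Y)=\bar w^h_Y(P)/\pi_0(P).$$

For scaled policies we take $a=0$. The loss needs no demand estimate.

**Example 1.** Let $k=1$, $x(t)=t$, $h=0$ and $m=\infty$. Then $(p-t)(\sigma_t(p)^{-1}-1)=\mathbf 1\{t<p\}-p$, so $w^0(p)=p\rho(p)$. With one product, the flow loss is exactly IPS.

**Lemma 5.** For every $v$,
$$\Big|\mathbb E[\ell_h\mid V=v]-\int\eta(t)u_v(x(t))\,dt\Big|\le C\Big(h+\frac1m\Big).$$
Moreover, $\mathbb E[\ell_h^2\mid V=v]$ is at most $C$ for $k=2$, at most $C\log(2/h)$ for $k=3$, and at most $Ch^{3-k}$ for $k\ge4$.

The proof is in Appendix C. Balancing bias and variance gives the rate
$$r_k(n)=\begin{cases}n^{-1/2},&k=2,\\ (\log n/n)^{1/2},&k=3,\\ n^{-1/(k-1)},&k\ge4.\end{cases}$$

**Theorem 3 (Minimax error).** Let $k\ge2$ and $4\le m\le\infty$. Every scaled policy satisfies
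$$\mathcal E_n\le C\min\Big\{\sqrt{\frac{m^{k-1}}n},\ \frac1m+r_k(n)\Big\}.$$
IPS attains the first term, and the flow loss with $h=r_k(n)$ attains the second. For the common-price policy, the reverse inequality holds with $c$ in place of $C$.

The proof is in Appendix D. The error of the common-price policy has a plateau. For $k\ge4$, it reaches order $1/m$ at $n=m^{k-1}$ and stays there until $n=m^{k+1}$. Unbiased estimators reach that level only at the end of the plateau.

Lemmas 4 and 5 hold for each valuation separately. The upper bound therefore remains valid when $b$, $\pi_0$ and $F$ depend on observed features, with Assumptions 1 and 2 holding conditionally. The lower bound carries over because the model without features is a special case.

## 6 Relationship to Weighted Estimators

### 6.1 The Best Weights for a Common Price

The flow loss accepts some bias, so it is natural to ask whether smoothed or optimized weights achieve the same gain. They do not.

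**Theorem 4.** Let $k\ge2$ and $4\le m\le\infty$. For the common-price policy,
$$\mathcal E_n^W\asymp\mathcal E_n^B\asymp\min\Big\{\sqrt{\frac{m^{k-1}}n},\ n^{-1/(k+1)}\Big\}.$$

The proof is in Appendix D. The statement about $\mathcal E_n^B$ has a practical consequence. Under a common price, revenue does not depend on which variant is bought. Yet on a fine ladder, recording the variant reduces the required sample size by a factor $\epsilon^{-1}$ when $k=2$ and $\epsilon^{-2}$ when $k\ge4$.

### 6.2 A Limit on the Gain for Every Policy

The next result makes no smoothness or density assumption on the target policy.

**Theorem 5.** Let $m=\infty$. For every policy and all $N\ge n\ge2$,
$$\mathcal E_N^W\le C\log n\,\Big(\mathcal E_n+\mathcal E_n^{1/2}(n/N)^{1/4}\Big).\tag{3}$$
In particular,
$$\mathcal E_n\ge c\Big(\frac{\mathcal E_n^W}{\log n}\Big)^2,\qquad\text{and}\qquad \mathcal E_N^W\le C\mathcal E_n\log n\quad\text{for }N\ge n/\mathcal E_n^2 .$$
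If $k=1$, then $\mathcal E_n^W\le C\mathcal E_n$.

The proof, in Appendix F, converts a pair of markets with similar revenue curves into a pair with similar demand curves. The conversion nearly preserves the revenue difference at every target price, up to a common scale factor. Call a valuation law *smooth* if it has a $C_c^\infty$ density.

**Lemma 6 (Transfer).** Let $m=\infty$, let $F,F'$ be smooth, and put $f=\mu_F-\mu_{F'}$. For every $\tau\in(0,1]$ and integer $J\ge1$, there is $\psi\in C_c^\infty(\mathbb R^k)$ with
$$\|\psi\|_*\le CJ,\qquad \|\nabla\psi\|\le\frac{CJ}\tau\|f\|+C2^{-J/2},\qquad \sup_K|D\psi-f|\le CJ\tau .$$
If $k=1$, one can instead have $\|\psi\|_*\le C$, $\|\nabla\psi\|\le C\|f\|$, and $D\psi=f$ on $K$.

We prove this in Appendix E. We split the surplus difference according to the scale $s$ on which it varies along rays, and blur each piece in all directions at the finer scale $\tau s$.

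### 6.3 Sharpness

For $k\ge3$, Theorems 3 and 4 already show that the factor $\mathcal E_n^{-2}$ in sample size is needed, up to logarithms. The following family attains both limits for every $k\ge2$.

Let $0<\alpha\le1/4$. Independently draw $T\sim\rho$, $Z$ uniform on $[0,1]$, and $b_3,\dots,b_k$ uniform on $[1/2,1]$. Let $\pi_\alpha$ be the law of
$$(T,\ T+\alpha+\alpha^2Z,\ Tb_3,\dots,Tb_k).$$

**Theorem 6.** Let $m=\infty$ and $k\ge2$. The policy $\pi_\alpha$ has a bounded density, and:

(i) Some unbiased loss has variance at most $C$ for all $F$, uniformly in $\alpha$.

(ii) For some $F$, DR has variance at least $c\alpha^{-2}$ with every fixed $\hat\mu$, including $\mu_F$.

(iii) If $\alpha=N^{-1/4}/4$, then $\mathcal E_N^W\ge cN^{-1/4}$.

The proof is in Appendix G. By (i), $\mathcal E_n\le Cn^{-1/2}$. For $\sqrt N\le n\le N$, the right side of (3) is then at most $CN^{-1/4}\log n$, which matches (iii) up to the logarithm. Parts (i) and (ii) show that the equivalence between minimum variance and DR fails, by an unbounded factor, with two or more continuously priced products.

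## 7 Conclusion and Future Work

With one product, weighting observed revenues is optimal up to a constant under continuous prices. With several, substitution between products carries further information about revenue. Up to logarithms, it can square the error of the best weights or save a factor $\epsilon^{-2}$ in samples, and with continuous prices it can do no more. On a ladder, capturing the gain requires giving up exact unbiasedness.

Theorems 1, 3 and 4 cover every ladder size, but we have proved Theorem 5 only for continuous prices and without features. We do not know whether it extends to coarse ladders, or whether its logarithm is necessary. We have not tracked how the constants depend on $k$. The corresponding questions for policy optimization also remain to be studied.

## References

Bhattacharya, D. (2018). Empirical welfare analysis for discrete choice: Some general results. *Quantitative Economics* 9(2), 571–615.

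Bian, Z., Biggs, M., Gao, R., Qi, Z. (2026). Beyond demand estimation: Consumer surplus evaluation via cumulative propensity weights. arXiv:2601.01029.

Biggs, M., Gao, R., Sun, W. (2021). Loss functions for discrete contextual pricing with observational data. arXiv:2111.09933.

Bogovskiĭ, M. E. (1979). Solution of the first boundary value problem for the equation of continuity of an incompressible medium. *Soviet Mathematics Doklady* 20.

Chawla, S., Hartline, J., Kleinberg, R. (2007). Algorithmic pricing via virtual valuations. *EC*.

Chen, X., Gao, W. Y. (2025). Thin sets are not equally thin: Minimax learning of submanifold integrals. arXiv:2507.12673.

Demirer, M., Syrgkanis, V., Lewis, G., Chernozhukov, V. (2019). Semi-parametric efficient policy learning with continuous actions. arXiv:1905.10116.

Donoho, D., Liu, R. (1991). Geometrizing rates of convergence, III. *Annals of Statistics* 19(2).

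Dudík, M., Langford, J., Li, L. (2011). Doubly robust policy evaluation and learning. *ICML*.

Elmachtoub, A., Gupta, V., Zhao, Y. (2023). Balanced off-policy evaluation for personalized pricing. *AISTATS*.

Kallus, N. (2018). Balanced policy evaluation and learning. *NeurIPS*.

Kallus, N., Zhou, A. (2018). Policy evaluation and optimization with continuous treatments. *AISTATS*.

Kneser, H. (1952). Sur un théorème fondamental de la théorie des jeux. *C. R. Acad. Sci. Paris* 234.

Lyons, R., Peres, Y. (2016). *Probability on Trees and Networks*. Cambridge University Press.

McFadden, D. (1981). Econometric models of probabilistic choice. In *Structural Analysis of Discrete Data with Econometric Applications*. MIT Press.

Natarajan, N., Dhillon, I., Ravikumar, P., Tewari, A. (2013). Learning with noisy labels. *NeurIPS*.

Robins, J., Rotnitzky, A., Zhao, L. (1994). Estimation of regression coefficients when some regressors are not always observed. *JASA* 89.

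Swaminathan, A., et al. (2017). Off-policy evaluation for slate recommendation. *NeurIPS*.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

van Rooyen, B., Williamson, R. (2018). A theory of learning with corrupted labels. *JMLR* 18.

Wang, Y.-X., Agarwal, A., Dudík, M. (2017). Optimal and adaptive off-policy evaluation in contextual bandits. *ICML*.

## Appendix A. Preliminaries and Proof of Lemma 2

Let $d_0=(1,\dots,1)$ and $d_j=-e_j$ for $j\ge1$. Any $k$ of these vectors have determinant $\pm1$. Up to a null set, $\{v:Y(p,v)=i\}$ is $p$ plus the cone generated by $\{d_j:j\ne i\}$. Hence, for integrable $g$,
$$\int g(v)\mathbf 1\{Y(p,v)=i\}\,dv=\int_{\mathbb R_+^k}g\Big(p+\sum_{j\ne i}t_jd_j\Big)dt.\tag{4}$$

For $I\subseteq\{0,\dots,k\}$, write $\partial^I=\prod_{j\in I}\partial_j$, and define
$$M_\Omega(\phi)=\sup_\Omega\big(|\phi|+|\nabla\phi|\big)+\sum_I\int_\Omega|\partial^I\phi|\,dp.$$
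Let $U_F(p)=\mathbb E[u_V(p)-u_V(0)]$.

**Lemma 7.** (i) For every $F$, there are smooth laws $F_l$ with $q^{F_l}(p)\to q^F(p)$ at every $p$.

(ii) If $F$ is smooth, then $U_F\in C^\infty$ and $\nabla U_F=-q^F$. For each bounded box $\Omega$, $M_\Omega(U_F)$ is bounded uniformly over smooth $F$.

*Proof.* (i) Let $W$ be independent of $V$, with a $C_c^\infty$ density supported in $\{0<W_1<\dots<W_k\}$. The law of $V_l=V\mathbf 1\{|V|\le l\}+W/l$ is smooth. The perturbation breaks ties toward the largest index, so $Y(p,V_l)=Y(p,V)$ for all large $l$. Apply bounded convergence.

(ii) Let $g$ be the density of $F$. Up to a constant, $U_F$ is the convolution of $g$ with a Lipschitz function. So it is smooth, and differentiation gives $\partial_iU_F=-q_i^F$ for $i\ge1$ and $\partial_0U_F=q_0^F-1$. Together with $U_F(0)=0$, this bounds the supremum and the terms with $|I|\le1$.

If $|I|\ge2$, choose $i\in I$. Differentiating (4) gives
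$$|\partial^IU_F(p)|=\int_{\mathbb R_+^{k+1-|I|}}g\Big(p+\sum_{j\notin I}t_jd_j\Big)dt .$$
Express $p$ in the basis $\{d_j:j\ne i\}$. Integrating over the coordinates in $I\setminus\{i\}$ gives at most $1$. The remaining coordinates range over a bounded set. ∎

*Proof of Lemma 2.* All four inequalities are homogeneous in $\phi$. Suppose $\|\phi\|_*\le1$, and let
$$g=\partial_0\partial_1\cdots\partial_k\phi=(-1)^k\prod_{j=0}^k(d_j\cdot\nabla)\phi .$$
Since $\int g=0$, its positive and negative parts $g^\pm$ each have mass at most $1/2$. Applying the fundamental theorem of calculus $k$ times shows that (4) equals $d_i\cdot\nabla\phi(p)$.

Let $F_\circ$ be uniform on $\{0,2e_1,\dots,2e_k\}$. Under $F_\circ$, each choice has probability $1/(k+1)$ at every $p\in Q$. Define $F_\pm$ as $\frac12F_\circ+g^\pm dv$, with the remaining mass placed at $v=0$. Under both laws, every choice has probability at least $1/(2k+2)$ on $Q$, and
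$$q^{F_+}-q^{F_-}=-\nabla\phi,\qquad q_0^{F_+}-q_0^{F_-}=\partial_0\phi,\qquad \mu_{F_+}-\mu_{F_-}=-D\phi.\tag{5}$$
So $\theta_\pm=\theta(F_\pm)$ differ by $\Delta$. The likelihood ratio $L$ of the sample under $F_+$ to that under $F_-$ satisfies
$$\mathbb E_-L^2\le(1+C\|\nabla\phi\|^2)^n .$$
Let $\hat\theta$ have worst-case root mean squared error $\epsilon$.

(i) Scale $\phi$ so that $\|\phi\|_*+\sqrt n\|\nabla\phi\|=1$. Then $\mathbb E_-L^2\le C$, and Cauchy–Schwarz gives
$$\Delta\le\mathbb E_+|\hat\theta-\theta_+|+\mathbb E_-\big[L|\hat\theta-\theta_-|\big]\le C\epsilon .$$

(ii) For binary data, (5) gives $\mathbb E_-L^2\le(1+C\|\partial_0\phi\|^2)^n$. Repeat the argument for (i).

(iii) Scale so that $\|\phi\|_*=1$. Given the prices, the revenues are independent. Each has variance at least $c$ when its first price is at least $1/16$, because choices $0$ and $1$ both have probability at least $1/(2k+2)$. Therefore
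$$\mathbb E\sum_{j=1}^na_j^2\,\mathbf 1\{P_1^{(j)}\ge1/16\}\le C\epsilon^2 .$$
By (5) and Cauchy–Schwarz,
$$|\mathbb E_+\hat\theta-\mathbb E_-\hat\theta|=\Big|\mathbb E\sum_{j=1}^na_jD\phi(P^{(j)})\Big|\le C\epsilon\sqrt n\|D\phi\| .$$
Each of the two biases is at most $\epsilon$, which gives the claim.

(iv) Apply the construction to $t\phi$ for small $t>0$. Unbiasedness gives
$$t\Delta=\big|\mathbb E_-[(L-1)(\hat\theta-\theta_-)]\big|\le\epsilon\big((1+Ct^2\|\nabla\phi\|^2)^n-1\big)^{1/2}.$$
Divide by $t$ and let $t\to0$. ∎

## Appendix B. Proofs of Lemma 3 and Theorems 1 and 2

*Proof of Lemma 3.* We have $\mathbb E_F\ell=\int w\cdot q^F\,d\lambda+\mathbb E\,\ell(P,0)$.

Suppose $\ell$ is unbiased. Taking $V=0$ gives $\mathbb E\,\ell(P,0)=0$. Subtracting the identities for $F_+$ and $F_-$ and using (5) gives (1).

Conversely, suppose both conditions hold. For smooth $F$, apply (1) to a test function that equals $U_F$ near $[0,1]^k$. This gives $\int w\cdot q^F\,d\lambda=\theta(F)$. Lemma 7(i) and dominated convergence extend the identity to all $F$. ∎

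*Proof of Theorem 1.* The gradient of a test function can be prescribed freely at finitely many points. So (1) forces $w=p\,d\pi/d\lambda$, which is the field of IPS. All unbiased losses thus have the same value of $\mathbb E\operatorname{Var}(\ell\mid P)$. DR with $\hat\mu=\mu_F$ makes $\mathbb E[\ell\mid P]$ constant, which proves (i).

The second moment of IPS is at most $\kappa m^kS$, giving the upper bound in (ii).

For the lower bounds, take $\chi\in C_c^\infty((-\frac12,\frac12)^k)$ with $\chi(0)=1$. Summing over ladder points $x$, set
$$\phi(p)=\sum_x\pi(\{x\})\,(p_1-x_1)\,\chi(m(p-x)).$$
By scaling, $\|(p_1-x_1)\chi(m(p-x))\|_*$ does not depend on $m$ or $x$. Hence $\|\phi\|_*\le C$. At a ladder point, $\nabla\phi(x)=\pi(\{x\})e_1$. So $\|\nabla\phi\|^2=S/m^k$ and $\int D\phi\,d\pi\ge S/8$. Lemma 2(iv) completes (ii), and Lemma 2(i) gives (iii). ∎

*Proof of Theorem 2.* Lemma 3 gives (b) ⇒ (c), and averaging the loss gives (c) ⇒ (a).

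Suppose $\mathcal E_n\le An^{-1/2}$. Letting $n\to\infty$ in Lemma 2(i) gives $|\int D\phi\,d\pi|\le CA\|\nabla\phi\|$. Thus $\nabla\phi|_Q\mapsto\int D\phi\,d\pi$ is a well-defined bounded linear functional on a subspace of $L^2(Q;\mathbb R^k)$. The Riesz representation theorem gives (b). ∎

## Appendix C. Proof of Lemma 5

Up to boundaries, $p$ lies in $x(t)+s(Q-x(t))$ exactly when $s\ge\sigma_t(p)$. Also,
$$\frac1k\big(\max\{h,\sigma\}^{-k}-1\big)=\int_{\max\{h,\sigma\}}^1s^{-k-1}\,ds .$$
Insert this into (2) and substitute $p=x(t)+s(z-x(t))$, for which $dp=s^kdz$. This gives
$$\begin{aligned}\mathbb E[\ell_h\mid V=v]&=\int_Qw^h_{Y(\lceil p\rceil,v)}(p)\,dp\\&=\int\eta(t)\int_Q\int_h^1\big(z-x(t)\big)_{Y(\lceil x(t)+s(z-x(t))\rceil,v)}\,ds\,dz\,dt .\end{aligned}$$
The last integrand is bounded, which justifies Fubini's theorem even for $h=0$.

Removing the rounding changes this expression by at most $C/m$, by Lemma 1(ii). Extending the inner integral to $[0,1]$ changes it by at most $Ch$. By Lemma 1(i), the inner integral is then $u_v(x(t))-u_v(z)$. The term $u_v(z)$ drops out because $\int\eta=0$. This proves the bias bound.

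Jensen's inequality on each cell gives $\mathbb E[\ell_h^2\mid V=v]\le\kappa\int_Q|w^h|^2dp$. Since $|p-x(t)|_\infty\le\sigma_t(p)\le1$,
$$|w^h(p)|\le C\int_{1/4}^{1/2}\big(h+|p-x(t)|\big)^{1-k}\,dt.\tag{6}$$
Let $\delta$ be the distance from $p$ to the line $a+\mathbb Rb$. Then $|p-x(t)|^2=\delta^2+|b|^2(t-t_p)^2$ for some $t_p$.

For $k=2$, the right side of (6) is at most $C\log(2+1/\delta)$, which is square-integrable on $Q$. For $k\ge3$, it is at most $C(h+\delta)^{2-k}$. Cylindrical coordinates then give
$$\int_Q|w^h|^2dp\le C\int_0^{\sqrt k}\delta^{k-2}(h+\delta)^{4-2k}\,d\delta\le C\int_0^{\sqrt k}(h+\delta)^{2-k}\,d\delta .$$
This is at most $C\log(2/h)$ for $k=3$ and at most $Ch^{3-k}$ for $k\ge4$. ∎

## Appendix D. Proofs of Theorems 3 and 4

**Upper bound in Theorem 3.** On a ladder, each atom of a scaled policy has mass at most $C/m$. So $S\le C/m$, and IPS has error at most $C\sqrt{m^{k-1}/n}$.

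By Lemma 4 with $p(t)=\lceil tb\rceil$ and Lemma 5, the flow loss has bias at most $C(h+1/m)$. At $h=r_k(n)$, its sample average has variance at most $Cr_k(n)^2$.

**Upper bounds in Theorem 4.** If $n>m^{k+1}$, the first term of the minimum is the smaller, and we use IPS. For a common price, IPS needs only binary outcomes.

Otherwise let $h=n^{-1/(k+1)}/2$, so that $1/m\le2h$. Apply IPS to the auxiliary policy $\lceil Tb+hZ\rceil$, where $b=(1,\dots,1)$ and $Z$ is independent and uniform on $Q$. Before rounding, its density is
$$h^{-k}\int\rho(t)\mathbf 1\{p-tb\in hQ\}\,dt\le Ch^{1-k}.$$
Averaging over cells preserves this bound. The variance of the estimator is therefore at most $Ch^{1-k}/n\le Ch^2$. By Lemma 4, its bias for the original policy is at most $Ch$. Replacing $R$ by $P_1\mathbf 1\{Y\ne0\}$ adds bias at most $h+1/m$, which gives the bound on $\mathcal E_n^B$.

**Perturbations for the lower bounds.** From now on $\pi$ is the common-price policy. On a ladder it has at most $m$ atoms, so $S\ge1/m$. Theorem 1(iii) gives
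$$\mathcal E_n\ge c\min\big\{1/m,\sqrt{m^{k-1}/n}\big\}.\tag{7}$$

Choose $g\in C_c^\infty((1/16,2))$ with $g=\log$ on $[1/8,1]$. Choose $\chi\in C_c^\infty((-1,1)^{k-1})$ with $\chi(0)=1$. For positive $h\in[1/m,1]$, define
$$\phi_h(p)=h\,g(p_1)\chi(z),\qquad z=\frac{(p_2-p_1,\dots,p_k-p_1)}h .$$
Since $\partial_0z=0$ and $Dz=z$,
$$\partial_0\phi_h=hg'\chi,\qquad D\phi_h=h\big(p_1g'\chi+g\,z\cdot\nabla\chi\big).$$
Both are $O(h)$, and $D\phi_h=h$ on the support of $\pi$. Also $|\nabla\phi_h|\le C$ and $|\partial_1\cdots\partial_k\partial_0\phi_h|\le Ch^{1-k}$.

The support of $\phi_h$ has Lebesgue measure at most $Ch^{k-1}$. It lies in the tube $\mathcal T_h=\{\max_j|p_j-p_1|\le h\}$, and $\lambda(\mathcal T_h)\le(3h)^{k-1}$ because $h\ge1/m$. Consequently,
$$\int D\phi_h\,d\pi=h,\quad \|\phi_h\|_*\le C,\quad \|\nabla\phi_h\|^2\le Ch^{k-1},\quad \|D\phi_h\|^2+\|\partial_0\phi_h\|^2\le Ch^{k+1}.\tag{8}$$

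**Lower bounds in Theorem 4.** If $n\le m^{k+1}$, apply Lemma 2(ii) and (iii) with $h=n^{-1/(k+1)}$. By (8), both errors are at least $ch$. If $n>m^{k+1}$, use (7).

**Lower bound in Theorem 3.** In view of (7), it suffices to show that either $r_k(n)\le C/m$ or $\mathcal E_n\ge cr_k(n)$.

For $k=2$, Lemma 2(i) with $h=1$ gives $\mathcal E_n\ge cn^{-1/2}$.

For $k\ge4$, either $r_k(n)<1/m$, or we may take $h=r_k(n)$. In the second case $nh^{k-1}=1$, so Lemma 2(i) gives $\mathcal E_n\ge ch$.

For $k=3$ and $n>m^4$, we have $r_3(n)\le Cn^{-1/4}\le C/m$. For $k=3$ and $n\le m^4$, let $J=\lceil\frac14\log_2n\rceil$ and
$$\Phi=\sum_{j=0}^{J-1}2^j\phi_{2^{-j}} .$$
All these widths are at least $1/m$. The tubes are nested and the coefficients grow geometrically, so
$$|\nabla\Phi|^2\le C\sum_{j<J}4^j\,\mathbf 1_{\mathcal T_{2^{-j}}}.$$
Hence $\|\nabla\Phi\|^2\le CJ$. By (8), $\|\Phi\|_*\le Cn^{1/4}$ and $\int D\Phi\,d\pi=J$. Lemma 2(i) gives $\mathcal E_n\ge c\sqrt{J/n}\ge cr_3(n)$. ∎

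## Appendix E. Proof of Lemma 6

Here $\|\cdot\|_r$ denotes the $L^r(\mathbb R^k)$ norm. Let $\phi=U_{F'}-U_F$, so that $D\phi=f$.

**Step 1: Localization.** Fix a smooth cutoff $\chi$ supported in $[1/16,15/16]^k$ and equal to $1$ near $K$. Fix a nonnegative $\beta\in C_c^\infty((1/4,1/2))$ with $\int\beta(t)\,dt/t=1$. For $p$ with positive coordinates, set
$$\bar\phi(p)=\int_0^\infty\beta\Big(t\sum_ip_i\Big)\phi(tp)\,\frac{dt}t,\qquad \varphi=\chi\,(\phi-\bar\phi),$$
and extend $\varphi$ by zero. The function $\bar\phi$ is constant along rays, so $D\bar\phi=0$. We claim that
$$D\varphi=f\text{ on }K,\qquad M_{\mathbb R^k}(\varphi)\le C,\qquad \|\varphi\|_2+\|D\varphi\|_2\le C\|f\|.\tag{9}$$

The first claim follows from $D\varphi=\chi f+(D\chi)(\phi-\bar\phi)$.

On the support of $\chi$, only $t\in[1/(4k),8]$ contributes to $\bar\phi$. For these $t$, the multipliers $\chi(p)\beta(t\sum_ip_i)$ have uniformly bounded derivatives up to order $k+1$. The product rule
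$$\partial^I(GH)=\sum_{I'\subseteq I}\partial^{I'}G\;\partial^{I\setminus I'}H$$
and Lemma 7(ii) on $[0,8]^k$ give the second claim.

For such $p$ and each contributing $t$, both $p$ and $tp$ lie in $Q$, and so does the segment between them. Since $\phi(p)-\phi(tp)=\int_t^1f(sp)\,ds/s$,
$$|\phi(p)-\bar\phi(p)|\le\int_{1/(4k)}^8|f\mathbf 1_Q|(sp)\,\frac{ds}s .$$
Minkowski's inequality gives the third claim.

If $k=1$, then $|\varphi'|\le16|D\varphi|$, so $\psi=\varphi$ proves the last assertion of the lemma.

For general $k$, note that $\partial_i^2=\partial_0\partial_i-\sum_{j\ne0,i}\partial_j\partial_i$. So (9) bounds every second derivative of $\varphi$ in $L^1$, and hence
$$\|\nabla D\varphi\|_1\le C.\tag{10}$$

**Step 2: Decomposition along rays.** For $0<s\le1$, define
$$A_s\varphi(p)=\frac1s\int_0^s\varphi(e^xp)\,dx,\qquad\text{so that}\qquad DA_s\varphi(p)=\frac{\varphi(e^sp)-\varphi(p)}s .$$
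By (9),
$$\|A_s\varphi\|_*\le C,\qquad \|\nabla A_s\varphi\|_\infty\le C,\qquad \|\nabla DA_s\varphi\|_\infty\le C/s .$$
Also, $\varphi(e^xp)-\varphi(p)=\int_0^x(D\varphi)(e^yp)\,dy$. With (9) and (10), this gives
$$\|\varphi-A_s\varphi\|_2\le Cs\|f\|,\qquad \|\nabla(\varphi-A_s\varphi)\|_1\le Cs .$$

Put $s_j=2^{-j}$, and write $\varphi=E+\sum_{j=0}^J\varphi_j$ with
$$\varphi_0=A_1\varphi,\qquad \varphi_j=A_{s_j}\varphi-A_{s_{j-1}}\varphi\ \ (j\ge1),\qquad E=\varphi-A_{s_J}\varphi .$$
The preceding bounds give, for $0\le j\le J$,
$$\|\varphi_j\|_*\le C,\quad \|\varphi_j\|_2\le Cs_j\|f\|,\quad \|\nabla\varphi_j\|_\infty\le C,\quad \|\nabla D\varphi_j\|_\infty\le C/s_j.\tag{11}$$
For $j=0$, the second bound uses $\|\varphi\|_2\le C\|f\|$. The remainder satisfies
$$\|E\|_*\le C,\qquad \|\nabla E\|_2^2\le\|\nabla E\|_\infty\|\nabla E\|_1\le C2^{-J}.\tag{12}$$

**Step 3: Blurring.** Let $B_hG(p)=\int_QG(p+hz)\,dz$, and define
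$$\psi=E+\sum_{j=0}^JB_{\tau s_j}\varphi_j .$$
Translations preserve $\|\cdot\|_*$, so $\|\psi\|_*\le CJ$.

For $i\ge1$, the derivative $\partial_iB_hG$ is an average of difference quotients of $G$ with step $h$. Hence $\|\nabla B_hG\|_2\le C\|G\|_2/h$. By (11) and (12),
$$\|\nabla\psi\|\le CJ\|f\|/\tau+C2^{-J/2}.$$

Finally, for $|y|_\infty\le\tau s_j$,
$$D[\varphi_j(\cdot+y)](p)-D\varphi_j(p)=(D\varphi_j)(p+y)-(D\varphi_j)(p)-y\cdot\nabla\varphi_j(p+y).$$
By (11), this is at most $C\tau$ in absolute value. Averaging over $y$ and summing over $j$ gives $|D\psi-D\varphi|\le CJ\tau$. Since $D\varphi=f$ on $K$, the proof is complete. ∎

## Appendix F. Proof of Theorem 5

We have $\mathcal E_n\le1$ because $\theta\in[0,1]$. We have $\mathcal E_n>0$ by Lemma 2(i), applied to a test function equal to $\log p_1$ near $K$.

Take $J=\lceil\log_2n\rceil$, so that $\sqrt n\,2^{-J/2}\le1$. Apply Lemma 2(i) to the function $\psi$ from Lemma 6. For all smooth $F,F'$, this gives
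$$\theta(F)-\theta(F')\le A+B\|\mu_F-\mu_{F'}\|,\tag{13}$$
where
$$A=CJ(\tau+\mathcal E_n),\qquad B=CJ\mathcal E_n\sqrt n/\tau .$$

We use the minimax theorem of Kneser (1952). If $\mathcal X,\mathcal Y$ are convex, $\mathcal X$ is compact, and $\Gamma$ is affine in each argument and lower semicontinuous in the first, then $\min_{\mathcal X}\sup_{\mathcal Y}\Gamma=\sup_{\mathcal Y}\min_{\mathcal X}\Gamma$.

Let $\mathcal X$ be the closed ball of radius $B$ in $L^2(\lambda)$ with its weak topology. Let $\mathcal Y$ be the set of pairs of smooth laws, and put
$$\Gamma(\omega;F,F')=\theta(F)-\theta(F')-\int\omega\,(\mu_F-\mu_{F'})\,d\lambda .$$
By (13), $\sup\min\Gamma\le A$. So a single $\omega$ with $\|\omega\|\le B$ has $\Gamma\le A$ for all pairs. In other words, $\theta(F)-\int\omega\mu_F\,d\lambda$ lies in one closed interval of length $A$ for all smooth $F$. By Lemma 7(i) and dominated convergence, this holds for all $F$.

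Let $a_0$ be the midpoint of that interval. The weighted estimator
$$a_0+\frac1N\sum_{j=1}^N\frac{\omega(P^{(j)})}{\pi_0(P^{(j)})}R^{(j)}$$
has bias at most $A/2$ and variance at most $\kappa B^2/N$. Therefore
$$\mathcal E_N^W\le CJ\Big(\mathcal E_n+\tau+\frac{\mathcal E_n}\tau\sqrt{\frac nN}\Big).$$
Choosing $\tau=\mathcal E_n^{1/2}(n/N)^{1/4}\in(0,1]$ proves (3). The two stated consequences are the cases $N=n$ and $N\ge n/\mathcal E_n^2$.

For $k=1$, the last assertion of Lemma 6 gives (13) with $A=C\mathcal E_n$ and $B=C\mathcal E_n\sqrt n$. The same argument with $N=n$ gives $\mathcal E_n^W\le C\mathcal E_n$. ∎

## Appendix G. Proof of Theorem 6

The map from $(T,Z,b_3,\dots,b_k)$ to prices is injective, with Jacobian $\alpha^2T^{k-2}$. So $\pi_\alpha$ has a density $\nu\le C\alpha^{-2}$. Its support lies in $K$ and in the slab $\{\alpha\le p_2-p_1\le\alpha+\alpha^2\}$.

(i) Write the price as $a+Tb$, with $a=(\alpha+\alpha^2Z)e_2$ and $b=(1,1,b_3,\dots,b_k)$. The revenue is
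$$Tb_Y+(p_2-p_1)\mathbf 1\{Y=2\}.$$
We estimate the two terms separately.

For the second term, use $\nu(P)(P_2-P_1)\mathbf 1\{Y=2\}/\pi_0(P)$. This is unbiased, and its second moment is at most $C\alpha^2\sup\nu\le C$.

Given $a$, $b$ and $v$, the first term has mean $\int\eta(t)u_v(a+tb)\,dt$, by Lemma 1(i) and integration by parts. By Lemma 5 with $h=0$, the flow loss averaged over $a$ and $b$ is unbiased for it.

To bound its second moment, fix $a$. The measure induced by $a+tb$, with $t\in[1/4,1/2]$ and $b$ random, has bounded density on a bounded part of the hyperplane $\{p_2-p_1=a_2\}$. Let $\delta$ be the distance from $p$ to this hyperplane. By (6),
$$|\mathbb E_bw^0(p)|\le C\int_{y\in\mathbb R^{k-1},\,|y|\le C}(\delta+|y|)^{1-k}\,dy\le C\log(2+1/\delta).$$
The right side has $L^2(Q)$ norm at most $C$, uniformly in $a$. Averaging over $a$ preserves this bound. The sum of the two losses proves (i).

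(ii) Under the law $F_\circ$ of Appendix A, $\operatorname{Var}(R\mid P)\ge c$ on $K$. So DR has variance at least $c\int\nu^2\,d\lambda$. The slab has $\lambda$-measure at most $\alpha^2$, and Cauchy–Schwarz gives $\int\nu^2\,d\lambda\ge\alpha^{-2}$.

(iii) Let $\chi$ be the cutoff of Appendix E. Take $\xi\in C_c^\infty((-1,2))$ with $\xi(z)=z$ on $[0,1]$, and set
$$\phi(p)=\alpha^2\chi(p)\,\xi(z),\qquad z=\frac{p_2-p_1-\alpha}{\alpha^2}.$$
Among $\partial_0,\dots,\partial_k$, only $\partial_1$ and $\partial_2$ act nontrivially on $z$. Thus $|\partial_0\cdots\partial_k\phi|\le C\alpha^{-2}$. The support has measure at most $3\alpha^2$, so $\|\phi\|_*\le C$.

Next,
$$D\phi=(p_2-p_1)\chi\,\xi'(z)+\alpha^2\xi(z)D\chi .$$
This is $O(\alpha)$ on the support of $\phi$, so $\|D\phi\|\le C\alpha^2$. On the support of $\pi_\alpha$, it equals $p_2-p_1\ge\alpha$. Lemma 2(iii) gives
$$\mathcal E_N^W\ge\frac{c\alpha}{1+\alpha^2\sqrt N},$$
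and $\alpha=N^{-1/4}/4$ yields the claim. ∎
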